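\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\MMDhatsq}{\widehat{\mathrm{MMD}}{}^2}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Maximum Mean Discrepancy with Unequal Sample Sizes\\via a Random Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
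\maketitle

\begin{abstract}
Wei, Jalali, and Sutherland recently found the limiting distributions of the unbiased Maximum Mean Discrepancy (MMD) estimator when the two sample sizes need not be proportional. Like earlier derivations of the weighted chi-squared null limit, theirs takes a limit in finitely many dimensions and then controls the remaining dimensions uniformly in the sample size. We give a short proof that needs neither step. We evaluate the difference of sample means on a single Gaussian random function and apply the one-dimensional central limit theorem. The weighted chi-squared limit is then just the variance of that function. The proof covers the null and the alternative under the original assumptions. It also identifies the null weights when the MMD vanishes for distinct distributions, and handles the case of a degenerate estimator with nonzero MMD, which those authors set aside.
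\end{abstract}

\section{Introduction}

A two-sample test uses $n_X$ observations from $P$ and $n_Y$ observations from $Q$ to decide whether $P=Q$. Kernel tests do so by estimating the squared maximum mean discrepancy \citep{gretton}, and the large-sample law of the estimate guides the analysis of their power. \citet[Theorem 12]{gretton} obtained the null limit for proportional sample sizes; see also \citet{zhang} for MMD tests with unequal samples. \citet[Theorems 3.7 and 3.9]{wei} removed the proportionality assumption. With $n=\min\{n_X,n_Y\}$, they showed that the estimator has a weighted chi-squared limit at scale $1/n$ when the MMD is zero, and a normal limit at scale $1/\sqrt n$ in general.

The difficulty lies in the null limit. \citet{wei} follow the U-statistic route of \citet[Section 5.5.2]{serfling}. They project the statistic, expand the projected kernels, truncate the expansions, apply the multivariate central limit theorem, and remove the truncation.

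The simplest earlier approach we know is that of \citet{fernandez}, who avoid U-statistics by treating the statistic as a squared Hilbert-space norm. (Their application to the MMD concerns the biased estimator, with a bounded kernel and proportional samples.) Their proof still needs joint convergence of finitely many coordinates, a tail condition on the other coordinates, and an approximation theorem to exchange the two limits. One can instead quote the central limit theorem in Hilbert space, but this moves the same work into the citation.

This paper removes those steps. Let $G$ be a Gaussian process whose covariance is the kernel, and consider the centered and scaled difference between the two sample means of $G$. Given the data, this number is exactly normal, and its variance is the squared norm we wish to study. Given $G$, it is asymptotically normal, and its limiting variance is a weighted sum of chi-squared variables. Computing one characteristic function in these two ways proves the theorem.

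The ingredients have a history. The MMD is known to be the root mean square difference between the integrals of a Gaussian process (\citealp{ritter}; \citealp[Proposition 6.1]{kanagawa}). Averaging a characteristic functional over a Gaussian argument is the classical device behind the Minlos--Sazonov theorem \citep{kolmogorov}, and is known in physics as the Hubbard--Stratonovich transformation. Closest to our use of it, \citet[proof of Theorem 2.1]{duembgen} deduce convergence of a squared norm from convergence of a Gaussian projection, through Laplace transforms. Our contribution is to combine this device with the scalar central limit theorem, applied conditionally on the Gaussian process. We have not found this proof of the MMD limit in the literature.

Sections \ref{sec:prelim} and \ref{sec:main} contain the entire proof. \citet{wei} also establish limits for arbitrary generalized U-statistics as intermediate results. We do not need them, but for completeness Appendix \ref{sec:gen-u} proves them briefly by the classical method.

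\section{Preliminaries}\label{sec:prelim}

Apart from Slutsky's lemma, we use three probabilistic limit theorems, all for real random variables. Two are the law of large numbers and the central limit theorem for i.i.d.\ sums. The third is the continuity theorem for Laplace transforms \citep[Section XIII.1, Theorem 2]{feller}: if $T_n$ and $T$ take values in $[0,\infty)$ and $\E e^{-sT_n}\to\E e^{-sT}$ for every $s>0$, then $T_n\dto T$.

\subsection{Mean embeddings and covariance operators}

Our assumptions are those of \citet{wei}.

\begin{setting}\label{setting}
The measurable kernel $k:\cX\times\cX\to\R$ has a separable reproducing kernel Hilbert space $\cH$, and $\int k(x,x)\,d(P+Q)(x)<\infty$. The observations $x_1,\dots,x_{n_X}\sim P$ and $y_1,\dots,y_{n_Y}\sim Q$ are mutually independent. The sample sizes satisfy
\[
n=\min\{n_X,n_Y\}\to\infty,\qquad n/n_X\to\rho_X\in[0,1],\qquad n/n_Y\to\rho_Y\in[0,1].
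\]
\end{setting}

Note that $\max\{\rho_X,\rho_Y\}=1$. Write $\phi(x)=k(x,\cdot)$ and $Pf=\int f\,dP$. Since $f(x)=\inner{f}{\phi(x)}$, every $f\in\cH$ lies in $L_2(P+Q)$. For $X\sim P$, the mean embedding and covariance operator are
\[
\mu_P=\E\phi(X),\qquad C_P=\E\bigl[(\phi(X)-\mu_P)\otimes(\phi(X)-\mu_P)\bigr].
\]
They satisfy $\inner{f}{\mu_P}=Pf$, $\inner{f}{C_Pf}=\Var_P(f)$, and $\tr C_P=\E\norm{\phi(X)-\mu_P}^2<\infty$; likewise for $Q$. The operator
\[
C=\rho_XC_P+\rho_YC_Q
\]
is thus positive semi-definite with finite trace. By the spectral theorem, $\cH$ has a finite or countable orthonormal basis $(e_l)$ with $Ce_l=\gamma_le_l$, where $\gamma_l\ge0$ and $\sum_l\gamma_l=\tr C$. Parseval's identity gives $\sum_le_l(x)^2=k(x,x)$.

Throughout, $Z=(Z_l)$ is a sequence of independent standard normal variables, independent of the data.

\subsection{The MMD estimator}

Let $\Delta=\mu_P-\mu_Q$, so that $\MMD^2=\norm{\Delta}^2$. Its unbiased estimator is
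\[
\MMDhatsq=\frac{\sum_{i\ne j}k(x_i,x_j)}{n_X(n_X-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n_Y(n_Y-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{n_Xn_Y}.
\]
Let $\hat\mu_P$ and $\hat\mu_Q$ be the averages of the $\phi(x_i)$ and of the $\phi(y_j)$, and put
\[
S_n=\sqrt n\,(\hat\mu_P-\hat\mu_Q-\Delta).
\]
The next result is the usual bias correction for a squared difference of means \citep[compare][]{bai}.

\begin{proposition}
In Setting \ref{setting},
\begin{equation}\label{eq:expansion}
n\bigl(\MMDhatsq-\MMD^2\bigr)=2\sqrt n\,\inner{\Delta}{S_n}+\norm{S_n}^2-\tr C+o_p(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $s_X^2=\frac1{n_X-1}\sum_i\norm{\phi(x_i)-\hat\mu_P}^2$, and define $s_Y^2$ similarly. Expanding the squares shows that the first term of $\MMDhatsq$ equals $\norm{\hat\mu_P}^2-s_X^2/n_X$, and similarly for the second. Hence
\[
n\,\MMDhatsq=\norm{\sqrt n\,\Delta+S_n}^2-\frac n{n_X}s_X^2-\frac n{n_Y}s_Y^2.
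\]
By the law of large numbers, and because $\E\norm{\hat\mu_P-\mu_P}^2=\tr C_P/n_X$,
\[
\frac{n_X-1}{n_X}\,s_X^2=\frac1{n_X}\sum_i\norm{\phi(x_i)-\mu_P}^2-\norm{\hat\mu_P-\mu_P}^2\longrightarrow\tr C_P
\]
in probability. In the same way $s_Y^2\to\tr C_Q$.
\end{proof}

\section{Limiting distributions of the MMD estimator}\label{sec:main}

By \eqref{eq:expansion}, we need the limit of a linear term and the limit of $\norm{S_n}^2$. Both come from the central limit theorem for a single function.

\subsection{A random test function}

For $f\in L_2(P+Q)$, define
\[
D_n(f)=\sqrt n\Bigl(\frac1{n_X}\sum_if(x_i)-Pf\Bigr)-\sqrt n\Bigl(\frac1{n_Y}\sum_jf(y_j)-Qf\Bigr),
\qquad
V(f)=\rho_X\Var_P(f)+\rho_Y\Var_Q(f).
\]
Here $D_n(f)$ is the difference of two independent normalized i.i.d.\ sums, weighted by $\sqrt{n/n_X}$ and $\sqrt{n/n_Y}$. Whether or not a weight tends to zero, the scalar central limit theorem gives
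\begin{equation}\label{eq:clt}
D_n(f)\dto\cN\bigl(0,V(f)\bigr)\qquad\text{for each }f\in L_2(P+Q),
\end{equation}
where $\cN(0,0)$ denotes the point mass at zero. The reproducing property gives
\begin{equation}\label{eq:repro}
D_n(f)=\inner{f}{S_n}\quad\text{and}\quad V(f)=\inner{f}{Cf}\qquad\text{for }f\in\cH.
\end{equation}

\begin{proposition}\label{prop:norm}
In Setting \ref{setting}, $\norm{S_n}^2\dto T$, where $T=\sum_l\gamma_lZ_l^2$.
\end{proposition}

\begin{proof}
Consider the random function
\[
G=\sum_lZ_le_l .
\]
As functions of $(Z,x)$, with $x$ integrated against $P+Q$, the terms $Z_le_l(x)$ are orthogonal. Their squared norms sum to $\int k(x,x)\,d(P+Q)<\infty$. So the series converges in mean square to a jointly measurable function, and $G\in L_2(P+Q)$ almost surely.

The form $V$ is continuous on $L_2(P+Q)$, and for fixed $n$ the variable $D_n(G)$ is a finite linear combination of $G(x_i)$, $G(y_j)$, $PG$ and $QG$. Both can therefore be computed from the series, and \eqref{eq:repro} yields
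\[
D_n(G)=\sum_lZ_l\inner{e_l}{S_n},\qquad V(G)=\sum_l\gamma_lZ_l^2=T\qquad\text{almost surely}.
\]

Given the data, $D_n(G)$ is thus $\cN(0,\norm{S_n}^2)$. Given $Z$, the function $G$ is fixed and does not depend on $n$, so \eqref{eq:clt} applies to it. By bounded convergence, for every $t\in\R$,
\[
\E\,e^{-t^2\norm{S_n}^2/2}
=\E\,e^{\mathrm itD_n(G)}
=\E\Bigl[\E\bigl[e^{\mathrm itD_n(G)}\bigm|Z\bigr]\Bigr]
\longrightarrow\E\,e^{-t^2T/2}.
\]
The two ends are the Laplace transforms of $\norm{S_n}^2$ and $T$ at $s=t^2/2$, so the continuity theorem applies.
\end{proof}

\subsection{The limit when the MMD vanishes}

We can now prove the main theorem, Theorem 3.7 of \citet{wei}.

\begin{theorem}\label{thm:null}
In Setting \ref{setting}, suppose that $\MMD(P,Q)=0$. Then
\[
\min\{n_X,n_Y\}\,\MMDhatsq\dto\sum_l\gamma_l(Z_l^2-1)\overset d=(\rho_X+\rho_Y)\sum_l\lambda_l(Z_l^2-1).
\]
Here the $\lambda_l$ are the nonzero eigenvalues, with multiplicity, of the following equation in $L_2(R)$:
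\begin{equation}\label{eq:integral}
\E_{X\sim R}\bigl[\inner{\phi(X)-\mu_P}{\phi(y)-\mu_P}\,g(X)\bigr]=\lambda g(y),
\qquad R=\frac{\rho_XP+\rho_YQ}{\rho_X+\rho_Y}.
\end{equation}
In particular, $R=P$ under the null hypothesis $P=Q$.
\end{theorem}

\begin{proof}
Since $\Delta=0$ and $\tr C=\sum_l\gamma_l$, the convergence follows from \eqref{eq:expansion}, Proposition \ref{prop:norm} and Slutsky's lemma.

For the second form of the limit, define $A:\cH\to L_2(R)$ by $Af=\inner{f}{\phi(\cdot)-\mu_P}$. The operator in \eqref{eq:integral} is $AA^*$. Because $\mu_P=\mu_Q$, we have $A^*A=C/(\rho_X+\rho_Y)$. For each $\lambda\ne0$, the map $A$ is a bijection from the $\lambda$-eigenspace of $A^*A$ to that of $AA^*$, with inverse $A^*/\lambda$.
\end{proof}

\begin{remark}
\citet{wei} do not specify the law of $X$ in their integral equation. If $C_P=C_Q$, as is automatic for a characteristic kernel with zero MMD, then $P$, $Q$ and $R$ all give the same weights. In general the mixture is needed. For example, take $k(x,y)=xy$, $P=\cN(0,1)$, $Q=\cN(0,4)$ and $n_X=n_Y$. The MMD is zero, and
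\[
n\,\MMDhatsq=n(\bar x-\bar y)^2-s_X^2-s_Y^2\dto5(Z_1^2-1).
\]
Using $P$ or $Q$ in place of $R$ would give the coefficient $2$ or $8$.
\end{remark}

\subsection{Asymptotic normality and degenerate alternatives}

The same expansion describes the alternative. Parts (i) and (ii) below make up Theorem 3.9 of \citet{wei}. Part (iii) is the case left untreated in their Section 3.2.

Put $\zeta_X=\inner{\Delta}{C_P\Delta}$ and $\zeta_Y=\inner{\Delta}{C_Q\Delta}$. The estimator is called \emph{degenerate} if both vanish. Part (ii) uses the same two facts as the original proof. If $k$ is a bounded real-analytic kernel on $\R^d$, then every element of $\cH$ is real-analytic \citep[Lemma 1]{chwialkowski}. A real-analytic function on $\R^d$ that vanishes on a set of positive Lebesgue measure vanishes everywhere \citep{mityagin}.

\begin{theorem}\label{thm:alt}
The following hold in Setting \ref{setting}.
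\begin{enumerate}
\item[(i)] $\sqrt n\,(\MMDhatsq-\MMD^2)\dto\cN(0,\,4\rho_X\zeta_X+4\rho_Y\zeta_Y)$.
\item[(ii)] Suppose that $k$ is a bounded real-analytic kernel on $\R^d$, and that the supports of $P$ and $Q$ have positive Lebesgue measure. If the estimator is not degenerate, the variance in (i) is positive.
\item[(iii)] If the estimator is degenerate, then $n\,(\MMDhatsq-\MMD^2)\dto\sum_l\gamma_l(Z_l^2-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Divide \eqref{eq:expansion} by $\sqrt n$. By Proposition \ref{prop:norm}, the result is $2D_n(\Delta)+o_p(1)$. Now apply \eqref{eq:clt}.

(ii) By symmetry, assume $\rho_X=1$. If the variance is zero, then $\zeta_X=0$, so $\Delta$ is constant $P$-almost surely. It is then constant on the support of $P$ by continuity, and on $\R^d$ by analyticity. Hence $\zeta_Y=0$ too.

(iii) Here $\Var_P(\Delta)=\Var_Q(\Delta)=0$, so $\inner{\Delta}{S_n}=D_n(\Delta)=0$ almost surely. Apply \eqref{eq:expansion} and Proposition \ref{prop:norm}.
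\end{proof}

\section{Conclusion}

Both limit laws of the MMD estimator follow from the one-dimensional statement \eqref{eq:clt}. Applied to the witness function $\Delta$, it gives the normal limit. Applied to a Gaussian process with covariance $k$, it gives the weighted chi-squared limit. The sample sizes enter only through two scalar weights, so non-proportional growth needs no special treatment.

The argument relies on the kernel being positive semi-definite with an integrable diagonal, which is exactly the setting of the MMD theorem. It does not by itself cover U-statistics with arbitrary square-integrable kernels.

\appendix

\section{Limits of generalized U-statistics}\label{sec:gen-u}

This appendix proves the limits in Theorems 3.8 and E.5 of \citet{wei}, for square-integrable kernels as in their Section 3.2. Nothing above depends on it. The method is the projection and truncation argument used by \citet{serfling} and by \citet{wei}, shortened by a counting bound in place of the exact variance formula. We claim no new idea here.

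For $j=1,\dots,c$, let $(X_{ij})_{i\le n_j}$ be independent i.i.d.\ samples with laws $P_j$. Assume that $n=\min_jn_j\to\infty$ and $n/n_j\to\rho_j$. Let $h\in L_2(\prod_jP_j^{m_j})$ be symmetric within each block of $m_j$ arguments, and subtract a constant so that $\E h=0$. Write $U_n(h)$ for the average of $h$ over all ways of filling its $M=\sum_jm_j$ arguments with distinct observations from the appropriate samples. We use the same notation for other kernels, symmetric or not.

Let $h_j$ be the conditional mean of $h$ given one argument from block $j$. Let $h_{st}$ be its conditional mean given two arguments, from blocks $s\le t$, with $h_{jj}=0$ if $m_j=1$. The spectral and singular value decompositions of Hilbert--Schmidt operators give $L_2$ expansions
\[
h_{jj}=\sum_l\lambda_{jl}\,\psi_{jl}\otimes\psi_{jl},\qquad
h_{st}=\sum_l\sigma_{stl}\,v_{stl}\otimes u_{stl}\quad(s<t).
\]
The coefficients are nonzero and square-summable, and each family of functions is orthonormal in $l$. Finally, let $W_1,\dots,W_c$ be independent centered Gaussian processes indexed by $L_2(P_1),\dots,L_2(P_c)$, with $\E[W_j(f)W_j(g)]=P_j(fg)$.

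\begin{theorem}
We have $\sqrt n\,U_n(h)\dto\cN\bigl(0,\sum_j\rho_jm_j^2\Var_{P_j}(h_j)\bigr)$. If every $h_j$ is zero, then
\[
nU_n(h)\dto\sum_j\binom{m_j}2\rho_j\sum_l\lambda_{jl}\bigl(W_j(\psi_{jl})^2-1\bigr)
+\sum_{s<t}m_sm_t\sqrt{\rho_s\rho_t}\sum_l\sigma_{stl}W_s(v_{stl})W_t(u_{stl}).
\]
\end{theorem}

\begin{proof}
Let $K_r$ consist of the square-integrable kernels whose conditional mean given any set of fewer than $r$ arguments is zero. For $g\in K_r$, two terms of $U_n(g)$ that share fewer than $r$ observations are orthogonal, since they are independent and centered given the shared observations. For $n\ge M$, a uniformly chosen term contains $r$ prescribed observations with probability at most $(M/n)^r$. A union bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:count}
\E\,U_n(g)^2\le\binom Mr\Bigl(\frac Mn\Bigr)^r\norm{g}_2^2\qquad\text{for }g\in K_r.
\end{equation}

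Put $W_{nj}(f)=n_j^{-1/2}\sum_if(X_{ij})$. Subtracting from $h$ its $M$ one-argument conditional means leaves an element of $K_2$. By \eqref{eq:count},
\[
\sqrt n\,U_n(h)=\sum_jm_j\sqrt{n/n_j}\;W_{nj}(h_j)+o_p(1),
\]
and the central limit theorem gives the first claim.

Now suppose that every $h_j$ is zero. Subtracting from $h$ its $\binom M2$ two-argument conditional means leaves an element of $K_3$, so
\begin{equation}\label{eq:second}
nU_n(h)=\sum_j\binom{m_j}2nU_n(h_{jj})+\sum_{s<t}m_sm_t\,nU_n(h_{st})+o_p(1).
\end{equation}
Each $h_{st}$, $s\le t$, integrates to zero in either argument. The functions in its expansion lie in the range of its integral operator or of the adjoint, and so have mean zero. For a single term of an expansion,
\[
nU_n(\psi\otimes\psi)=\frac n{n_j-1}\Bigl(W_{nj}(\psi)^2-\frac1{n_j}\sum_i\psi(X_{ij})^2\Bigr),\qquad
nU_n(v\otimes u)=\frac n{\sqrt{n_sn_t}}\,W_{ns}(v)W_{nt}(u).
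\]
Cut every expansion at $l\le L$. By the multivariate central limit theorem and the law of large numbers, the right side of \eqref{eq:second} then converges in distribution to the claimed limit cut at $l\le L$.

By \eqref{eq:count} with $r=2$, the part discarded from \eqref{eq:second} tends to zero in $L_2$ as $L\to\infty$, uniformly in $n$. The part discarded from the limit also tends to zero in $L_2$, because each of its finitely many series has independent centered terms with summable variances. The inequality $|e^{\mathrm ia}-e^{\mathrm ib}|\le|a-b|$ now gives convergence of the characteristic functions.
\end{proof}

\end{document}
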